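\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bm}{\boldsymbol}
\newcommand{\cm}{\mathscr}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\gl}{\underline{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vect}{vec}

\title{A short proof of the error bounds for sparse higher-order
reduced-rank vector autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse higher-order reduced-rank estimator of Wang, Zheng, Lian and Li fits a large vector autoregression by penalizing the factor matrices of a Tucker decomposition. This paper gives a short proof of its non-asymptotic estimation and prediction bounds. One deterministic inequality reduces the analysis to that of the Lasso, and averaging over a finite set of vectors gives the curvature of the loss. The only concentration result quoted is a chi-squared tail bound. For bounded lag order, we obtain the original theorem without its threshold assumption or the associated sample size requirement. For diverging lag order, we need fewer observations than the original argument, which overlooks a factor depending on that order. A supplementary argument removes this factor, at the cost of a logarithm when the parameter space is nearly dense. An example shows that the constants in the theorem must depend on the size of the signal.
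\end{abstract}

\textit{Keywords}: High-dimensional time series; Lasso; Maurey's empirical method; Restricted eigenvalue; Tucker decomposition.

\section{Introduction}

Large panels of time series arise throughout economics and the natural sciences, and their dynamics are often described by the vector autoregressive (VAR) model
\begin{equation}\label{eq:var}
\bm y_t=\bm A_1\bm y_{t-1}+\cdots+\bm A_P\bm y_{t-P}+\bm\epsilon_t,
\qquad 1\le t\le T,
\end{equation}
where $\bm y_t\in\mathbb R^N$. Its $N^2P$ coefficients can rarely be estimated without further structure.

One such structure is entrywise sparsity. The theory of the Lasso in this setting rests on a deviation bound and a restricted eigenvalue condition \citep{BRT09,BM15,KC15,WLT20}. Another is low rank. \citet{WZLL22} stack the $\bm A_j$ into a tensor with low multilinear ranks and sparse factor matrices, and propose the sparse higher-order reduced-rank (SHORR) estimator. Their main result, Theorem 2 of that paper, bounds its estimation and prediction errors. Its closest antecedent is the theory of sparse orthogonal factor regression in \citet{UFCLL19}.

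The original proof, which is the only one we know of, splits the error into a factor part and a core part. Each part needs its own perturbation bound and its own deviation bound. A restricted eigenvalue condition is then derived from a lower threshold on the nonzero loadings. Along the way the proof imports a singular vector theorem from \citet{YWS15}, and concentration and discretization results from \citet{BM15}. The present proof uses none of these results, and has two steps.
\begin{itemize}
\item[(a)] Outside the support of the true factors, the $\ell_1$ error of the tensor is paid for directly by the penalty. This gives the usual Lasso inequality for the tensor itself. The error in the core never appears, and a single entrywise deviation bound suffices.
\item[(b)] The curvature of the loss is checked on sums of signed coordinate vectors and extended to all vectors by averaging. The penalty can absorb the remainder, so the threshold can be dropped.
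\end{itemize}

The tools are classical. The averaging is Maurey's empirical method \citep{Pisier81}. It was applied to restricted eigenvalues by \citet{RZ13}, \citet[Lemma 5.1]{Oliveira13} and \citet{LM17}, and Lemma \ref{lem:re} below is a variant of their arguments. A side constraint is used to absorb a remainder into the penalty in \citet{LW12}. The spectral bounds and polarization in Lemma \ref{lem:gauss} follow \citet{BM15}, and the residual argument for singular vectors in Lemma \ref{lem:pen} goes back to \citet{DK70} and \citet{Wedin72}. Our contribution is the reduction in (a) and the short route it opens. All of these arguments are given in full.

Section 2 defines the estimator. Section 3 states the bounds and compares them with the original theorem, including one regime in which its printed sample size is not reached. Section 4 concludes, and the Appendix contains the proofs.

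\section{Sparse higher-order reduced-rank VAR}

\subsection{Tensor decomposition}

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $\|\cdot\|_\F$ and $\|\cdot\|_\op$ are the Frobenius and spectral norms, and $\sigma_j(\cdot)$ is the $j$th largest singular value. Coordinate vectors are written $\bm e_j$.

Let $\cm A\in\mathbb R^{N\times N\times P}$ have slices $\bm A_1,\dots,\bm A_P$. Its mode-$i$ matricization $\cm A_{(i)}$ has known rank $r_i\ge1$. With $\bm x_t=(\bm y_{t-1}',\dots,\bm y_{t-P}')'$, model \eqref{eq:var} reads $\bm y_t=\cm A_{(1)}\bm x_t+\bm\epsilon_t$. The higher-order singular value decomposition (HOSVD) of $\cm A$ is
\begin{equation}\label{eq:tucker}
\cm A_{(1)}=\bm U_1\cm G_{(1)}(\bm U_3\otimes\bm U_2)',
\quad\text{that is,}\quad \vect(\cm A_{(1)})=\bm U\bm g,
\end{equation}
where $\bm U=\bm U_3\otimes\bm U_2\otimes\bm U_1$ and $\bm g=\vect(\cm G_{(1)})$. Here $\bm U_i$ contains the leading $r_i$ left singular vectors of $\cm A_{(i)}$. The core $\cm G\in\mathbb R^{r_1\times r_2\times r_3}$ is all-orthogonal, meaning that each $\cm G_{(i)}$ has orthogonal rows.

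\subsection{The estimator and its assumptions}

Fix $\bar g>0$ and $\nu\in[0,1]$. Let $\Omega$ be the set of quadruples $(\widetilde{\cm G},\widetilde{\bm U}_1,\widetilde{\bm U}_2,\widetilde{\bm U}_3)$ of the above sizes such that $\widetilde{\cm G}$ is all-orthogonal and, for each $i$, $\|\widetilde{\cm G}_{(i)}\|_\op\le\bar g$, $\widetilde{\bm U}_i'\widetilde{\bm U}_i=\bm I_{r_i}$, and every nonzero entry of $\widetilde{\bm U}_i$ has square at least $\nu$. \citet{WZLL22} require $\nu>0$; we also allow $\nu=0$, which imposes no threshold.

A quadruple determines $\widetilde{\cm A}$, $\widetilde{\bm U}$ and $\widetilde{\bm g}$ as in \eqref{eq:tucker}. The SHORR estimator $\widehat{\cm A}$ is given by any global minimizer over $\Omega$ of
\[
\frac1T\sum_{t=1}^T\|\bm y_t-\widetilde{\cm A}_{(1)}\bm x_t\|_2^2
+\lambda\|\widetilde{\bm U}\|_1 .
\]
The assumptions are those of the original theorem.

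\begin{assumption}[Stationarity]\label{a:first}
The matrix $\mathcal A(z)=\bm I_N-\sum_{j=1}^P\bm A_jz^j$ is invertible for $|z|\le1$, and $\{\bm y_t\}$ is the stationary solution of \eqref{eq:var}.
\end{assumption}
\begin{assumption}[Gaussian error]
The $\bm\epsilon_t$ are independent $N(\bm0,\bm\Sigma)$ vectors, with $\bm\Sigma$ nonsingular.
\end{assumption}
\begin{assumption}[Sparsity]
The columns of $\bm U_i$ are $s_i$-sparse, for $i=1,2,3$.
\end{assumption}
\begin{assumption}[Parameter space]
The HOSVD of $\cm A$ belongs to $\Omega$.
\end{assumption}
\begin{assumption}[Relative gap]\label{a:gap}
There is $\delta\in(0,1]$ such that $\sigma_j^2(\cm A_{(i)})\le(1-\delta)\sigma_{j-1}^2(\cm A_{(i)})$ for all $i$ and $2\le j\le r_i$.
\end{assumption}

\section{Theoretical properties}

\subsection{Error bounds}

Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest eigenvalues of $\mathcal A^*(z)\mathcal A(z)$ over $|z|=1$. Write $n=N^2P$, $R=r_1r_2r_3$, $S=s_1s_2s_3$ and, when $\nu>0$, $d=R/\nu^2$. Define
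\[
\alpha=\frac{\lambda_{\min}(\bm\Sigma)}{\mu_{\max}},\qquad
\beta=\frac{\lambda_{\max}(\bm\Sigma)}{\mu_{\min}},\qquad
\kappa=\frac\beta\alpha,\qquad
\lambda_0=\bar g\beta\sqrt{\frac{\log n}{T}},
\]
\[
\eta_i^2=\sum_{j=1}^{r_i}\frac{\sigma_1^2(\cm A_{(i)})}{\sigma_j^2(\cm A_{(i)})},\qquad
\tau=\frac R\delta\sum_{i=1}^3\frac{\eta_i}{\sqrt{r_i}},\qquad
\gl=\min\Big\{1,\min_i\sigma_1(\cm A_{(i)})\Big\}.
\]
Note that $\kappa\ge1$, $d\ge1$, $\tau\ge3R$ and $\gl\le\bar g$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:first}--\ref{a:gap} hold and let $T\ge2\log n$. Suppose that either
\begin{itemize}
\item[(a)] $\lambda\ge(24+32\bar g\sqrt P)\lambda_0$; or
\item[(b)] $\lambda\ge24\lambda_0$, $\nu>0$ and $T\ge700P\kappa^2d\log(e+NP/d)$.
\end{itemize}
Then, with probability at least $1-6/n$,
\begin{equation}\label{eq:bounds}
\|\widehat{\cm A}-\cm A\|_\F\le\frac{C_1\tau\sqrt S\lambda}{\gl\,\alpha},
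\qquad
\frac1T\sum_{t=1}^T\|(\widehat{\cm A}-\cm A)_{(1)}\bm x_t\|_2^2
\le\frac{C_2\tau^2S\lambda^2}{\gl^2\alpha},
\end{equation}
where $C_1=36$ and $C_2=324$.
\end{theorem}

As explained below, Theorem \ref{thm:main} already gives the bounds that the original argument establishes. The next result goes beyond that argument by removing the factor $P$.

\begin{theorem}\label{thm:lag}
There are absolute constants $C_0,C_1,C_2$ with the following property. If Assumptions \ref{a:first}--\ref{a:gap} hold, $\nu>0$, $\lambda\ge24\lambda_0$ and $T\ge C_0\kappa^2d\log(NP)$, then \eqref{eq:bounds} holds with probability at least $1-6/n$.
\end{theorem}

\subsection{Connections with the original theorem}

Put $\mathcal M=\lambda_{\max}(\bm\Sigma)(1+\mu_{\max}/\mu_{\min})$ and $\ell_d=\min\{\log(NP),\log(cNP/d)\}$. Theorem 2 of \citet{WZLL22} assumes that $\nu>0$ and
\begin{equation}\label{eq:orig}
\lambda\gtrsim\mathcal M\sqrt{\log(n)/T},\qquad
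T\gtrsim\log n+\mathcal M^2d\,\ell_d .
\end{equation}
It asserts \eqref{eq:bounds}, without the factors $\gl$, with probability at least $1-Cn^{-c}-Ce^{-cd\ell_d}$. Its constants are called absolute. However, Lemmas 1 and 2 of that paper absorb $\bar g$, and its Lemma 1 also absorbs the scale of the singular values. No proof can avoid the latter dependence.

\begin{proposition}\label{prop:scale}
With constants independent of $\gl$, the assertion above is false, even when $P=R=\bar g=1$ and $\bm\Sigma=\bm I_N$.
\end{proposition}

We therefore read the original theorem with constants depending on $\bar g$ and $\gl$. Since $\mathcal A(z)$ averages to $\bm I_N$ on the unit circle, $\mu_{\max}\ge1$. Hence $\beta\le\mathcal M$, and also $\kappa\le\mathcal M/\lambda_{\min}(\bm\Sigma)\le\mathcal M/\alpha$.

\begin{remark}[Bounded lag order]
For bounded $P$, Theorem \ref{thm:main}(a) gives the whole original theorem, for all dimensions, ranks, sparsity levels and error covariances. It needs neither $\nu>0$ nor the term $\mathcal M^2d\ell_d$ in \eqref{eq:orig}, and the term $Ce^{-cd\ell_d}$ disappears from the probability.
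\end{remark}

\begin{remark}[Diverging lag order]\label{rem:lag}
The proof of Lemma 3 in \citet{WZLL22} absorbs $\alpha$ into a constant, and uses $\mathcal M$ as a bound for the spectral density of the stacked process $\bm x_t$. That density is the Kronecker product of a rank-one matrix of trace $P$ with the spectral density of $\bm y_t$, so its norm is $P$ times as large as the latter's. With these factors restored, the original argument requires $T\gtrsim P^2\kappa^2d\log(e+NP/d)$ for $d\le NP$. Theorem \ref{thm:main}(b) requires only the first power of $P$.

If $\alpha$ is bounded below, as that proof supposes, Theorem \ref{thm:lag} recovers the printed condition \eqref{eq:orig} uniformly in $P$ whenever $d\le(NP)^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Without a lower bound on $\alpha$, the scale-free number $\kappa$ replaces $\mathcal M$ in the sample size. We fall short of the printed order when $P\to\infty$ and $d\ge(NP)^{1-o(1)}$ simultaneously. For $d\le NP$, our loss there is at most a factor $\min\{P,\log(NP)\}$, against $P^2$ for the original argument.
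\end{remark}

\section{Conclusion and discussion}

Although the SHORR problem is nonconvex, its global minimizers satisfy the basic inequality of the Lasso. This reduction is deterministic, so it applies to any design and error distribution for which the two Lasso conditions are available. Two questions remain. The first is whether the logarithmic loss in Remark \ref{rem:lag} can be removed by an equally elementary argument. The second is whether similar bounds hold for the local solutions computed in practice.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:lag}}

We may assume $n\ge7$, since otherwise the probability bounds are empty. Put
\[
\bm\Delta=(\widehat{\cm A}-\cm A)_{(1)},\qquad
\Lambda=\frac{9\tau\sqrt S}{\gl},\qquad
\bm W=\frac1T\sum_{t=1}^T\bm\epsilon_t\bm x_t',\qquad
q(\bm v)=\frac1T\sum_{t=1}^T(\bm v'\bm x_t)^2 .
\]
Let $Q$ denote the sum of $q$ over the rows of a matrix, so that $Q(\bm\Delta)$ is the prediction error in \eqref{eq:bounds}. The three lemmas used below are proved in Appendix \ref{app:lemmas}.

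\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event $\mathcal E$ of Lemma \ref{lem:gauss}, where $\|\bm W\|_\infty\le12\lambda_0/\bar g$. Comparing the objective at the estimator and at the truth gives
\[
Q(\bm\Delta)\le2\|\bm W\|_\infty\|\bm\Delta\|_1
+\lambda(\|\bm U\|_1-\|\widehat{\bm U}\|_1).
\]
Hence, by Lemma \ref{lem:pen},
\begin{equation}\label{eq:basic}
Q(\bm\Delta)+\frac{\lambda-24\lambda_0}{\bar g}\|\bm\Delta\|_1
\le\lambda\Lambda\|\bm\Delta\|_\F .
\end{equation}
It suffices to show that the left side is at least $\alpha\|\bm\Delta\|_\F^2/4$. Indeed, then $\|\bm\Delta\|_\F\le4\lambda\Lambda/\alpha$ and $Q(\bm\Delta)\le4\lambda^2\Lambda^2/\alpha$, which is \eqref{eq:bounds}. Each case uses Lemma \ref{lem:re} once, so the total failure probability is at most $6/n$.

(a) Take $m=\lfloor T/(48P\kappa\log n)\rfloor$. If $m\ge1$, Lemma \ref{lem:re} applies because $e+2eNP\le n^2$. It gives, for all $\bm v$,
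\[
\frac\alpha2\|\bm v\|_2^2-q(\bm v)\le\frac{480P\kappa\beta\log n}{T}\|\bm v\|_1^2 .
\]
If $m=0$ this is trivial, as the coefficient on the right exceeds $10\beta$. The left side is also at most $\alpha\|\bm v\|_2^2/2$. Taking the geometric mean of the two bounds, it is at most $16\beta\sqrt{P\log(n)/T}\,\|\bm v\|_1\|\bm v\|_2$. The rows of $\bm\Delta$ have length at most $2\bar g$, so summing over them gives
\[
\frac\alpha2\|\bm\Delta\|_\F^2\le Q(\bm\Delta)+32\sqrt P\lambda_0\|\bm\Delta\|_1 .
\]
By the choice of $\lambda$, this is at most the left side of \eqref{eq:basic}.

(b) Take $m=\lceil40\kappa d\rceil\le41\kappa d$. Since $x\log(e+NP/x)$ increases with $x$, we have $\log n\le2d\log(e+NP/d)$, and Lemma \ref{lem:re} applies because $16\cdot43\le700$. Factor columns in $\Omega$ have at most $1/\nu$ nonzero entries. By \eqref{eq:tucker}, a row $\bm v$ of $\bm\Delta$ therefore has at most $2r_2r_3/\nu^2\le2d$ nonzero entries. Thus $\|\bm v\|_1^2\le2d\|\bm v\|_2^2$, and the lemma gives $q(\bm v)\ge\alpha\|\bm v\|_2^2/4$. Sum over the rows.
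\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lag}]
For $C_0\ge4$ we have $T\ge2\log n$, so \eqref{eq:basic} gives $Q(\bm\Delta)\le\lambda\Lambda\|\bm\Delta\|_\F$ on $\mathcal E$. It remains to bound $\|\bm\Delta\|_\F$ by an absolute multiple of $\lambda\Lambda/\alpha$.

If $T\le C_0\kappa^2R^2\log(NP)/r_1$, this is immediate: since $\Lambda\ge R$, we have $\|\bm\Delta\|_\F\le2\bar g\sqrt{r_1}\le2\sqrt{C_0}\,\lambda\Lambda/\alpha$. Assume the contrary, and put
\[
k=\min\{P,2r_3/\nu\},\qquad
D=\min\{3n,\lfloor(r_2+r_3)/\nu\rfloor+r_2r_3\}.
\]
From $r_3\le r_1r_2$ and $2r_3/\nu\le\nu^{-2}+r_3^2$ we get $kD\le5d+R^2/r_1$. Hence $T\ge T_0:=C_0\kappa^2kD\log(n)/12$. As $kD\le n^3$, we have $\log(nT_0)\le(7+\log C_0)\kappa\log n$. The function $t/\log(nt)$ increases for $t\ge1$, so a sufficiently large absolute $C_0$ ensures
\begin{equation}\label{eq:size}
T\ge112\,\kappa kD\log(nT).
\end{equation}

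Each row of $\widehat{\cm A}_{(1)}$, written as a column, has the form $\bar g(\widehat{\bm U}_3\otimes\widehat{\bm U}_2)\bm h$ with $\|\bm h\|_2\le1$. The triple $(\widehat{\bm U}_2,\widehat{\bm U}_3,\bm h)$ has $Nr_2+Pr_3+r_2r_3\le3n$ entries. All lie in $[-1,1]$, and at most $D$ are nonzero. Round them toward zero to multiples of $1/(3n^2T)$. An entry of the row is $\bar g$ times a sum of $r_2r_3\le n$ triple products, so it moves by at most $\bar g/(nT)$. Doing this for every row changes $\bm\Delta$ into $\bm\Delta+\bm E$, with $\|\bm E\|_1\le\bar g/T$.

A rounded triple is specified by $D$ positions and $D$ values, so there are at most $\{3n(6n^2T+1)\}^D\le(nT)^{5D}$ of them. The rows of $\bm\Delta+\bm E$ thus belong to a nonrandom set of at most $N(nT)^{5D}$ vectors, each using at most $k$ lags. By Lemma \ref{lem:gauss}(ii) and \eqref{eq:size}, outside an event of probability $N(nT)^{-2D}\le1/n$,
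\[
Q(\bm\Delta+\bm E)\ge\alpha\|\bm\Delta+\bm E\|_\F^2/2 .
\]
Now $Q^{1/2}$ is a seminorm, and $Q(\bm E)^{1/2}\le\sqrt{5\beta}\,\|\bm E\|_1$ on $\mathcal E$. Therefore
\[
\|\bm\Delta\|_\F
\le\sqrt{\frac{2Q(\bm\Delta)}\alpha}+\frac{(1+\sqrt{10\kappa})\bar g}{T}
\le\sqrt{\frac{2\lambda\Lambda\|\bm\Delta\|_\F}\alpha}+\frac{\lambda\Lambda}\alpha ,
\]
which implies $\|\bm\Delta\|_\F\le4\lambda\Lambda/\alpha$.
\end{proof}

\section{Proof of Proposition \ref{prop:scale}}

\begin{proof}
Take $\nu=1/2$, $\delta=1$ and $\bm A_1=T^{-1/3}\bm u\bm u'$, where $\bm u=(\bm e_1+\bm e_2)/\sqrt2$. Fix $N$ so large that the asserted probability exceeds $1/2$. Let $\lambda$ be a fixed multiple of $\mathcal M\sqrt{\log(n)/T}$ allowed by \eqref{eq:orig}, and let $T\to\infty$. Then $\alpha,\beta\to1$, $\mathcal M\to2$, $\tau=3$ and $S=d=4$. Thus \eqref{eq:orig} eventually holds, and the asserted error is $O(T^{-1/2})$.

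Let $\widehat{\bm\Gamma}=T^{-1}\sum_t\bm x_t\bm x_t'$ and $\widehat{\bm C}=\bm A_1\widehat{\bm\Gamma}+\bm W$. By Chebyshev's inequality, $\widehat{\bm\Gamma}\to\bm I_N$ in probability and $\widehat{\bm C}=O_p(T^{-1/3})$. No matrix improves on the squared loss of the zero matrix by more than $\tr(\widehat{\bm C}\widehat{\bm\Gamma}^{-1}\widehat{\bm C}')=O_p(T^{-2/3})=o_p(\lambda)$.

The zero matrix has a representation in $\Omega$ with penalty $\lambda$. Every admissible factor has either one nonzero entry or two of magnitude $1/\sqrt2$, and a factor of the second kind makes the penalty at least $\sqrt2\lambda$. With probability tending to one, the estimate therefore has at most one nonzero entry. Since $\bm A_1$ has four entries equal to $T^{-1/3}/2$, the error is then at least $\sqrt3\,T^{-1/3}/2$.
\end{proof}

\section{Three lemmas used in the proofs}\label{app:lemmas}

\begin{lemma}[Penalty inequality]\label{lem:pen}
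For every point of $\Omega$, the matrix $\bm\Delta=(\widetilde{\cm A}-\cm A)_{(1)}$ satisfies
\[
\|\bm\Delta\|_1/\bar g+\|\bm U\|_1-\|\widetilde{\bm U}\|_1\le\Lambda\|\bm\Delta\|_\F .
\]
\end{lemma}

\begin{proof}
By all-orthogonality, the columns of $\widetilde{\bm U}_i$ are left singular vectors of $\widetilde{\cm A}_{(i)}$. Permuting them or changing their signs, with the matching change in the core, affects neither side of the inequality. So order them by decreasing singular value, and give each a nonnegative inner product with the corresponding column of $\bm U_i$.

Let $I$ index the nonzero entries of $\bm U$ and $J$ its nonzero rows, so that $|J|\le|I|\le RS$. Outside $J$, the vector $\vect(\bm\Delta)$ equals $\widetilde{\bm U}\widetilde{\bm g}$, and $\|\widetilde{\bm g}\|_\infty\le\bar g$. By the Cauchy--Schwarz inequality on $J$ and on $I$,
\begin{equation}\label{eq:two}
\begin{split}
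\|\bm\Delta\|_1/\bar g&\le\sqrt{RS}\,\|\bm\Delta\|_\F/\bar g+\|\widetilde{\bm U}_{I^c}\|_1,\\
\|\bm U\|_1-\|\widetilde{\bm U}\|_1&\le\sqrt{RS}\,\|\widetilde{\bm U}-\bm U\|_\F-\|\widetilde{\bm U}_{I^c}\|_1 .
\end{split}
\end{equation}
The last terms cancel on adding, and it remains to bound $\|\widetilde{\bm U}-\bm U\|_\F$.

Fix $i$ and $j\le r_i$. Let $(\sigma,\bm u,\bm v)$ and $(\widetilde\sigma,\widetilde{\bm u},\widetilde{\bm v})$ be the $j$th singular triples of $\cm A_{(i)}$ and $\widetilde{\cm A}_{(i)}$, taking $\widetilde{\bm v}=\bm0$ if $\widetilde\sigma=0$. Set
\[
\bm H=\begin{pmatrix}\bm0&\cm A_{(i)}\\ \cm A_{(i)}'&\bm0\end{pmatrix},\qquad
\bm w=\begin{pmatrix}\bm u\\ \bm v\end{pmatrix},
\]
and define $\widetilde{\bm H}$ and $\widetilde{\bm w}$ likewise. We have $\widetilde{\bm H}\widetilde{\bm w}=\widetilde\sigma\widetilde{\bm w}$, and Weyl's inequality gives $|\widetilde\sigma-\sigma|\le\|\widetilde{\bm H}-\bm H\|_\op\le\|\bm\Delta\|_\F$. Thus $\|(\bm H-\sigma\bm I)\widetilde{\bm w}\|_2\le2\sqrt2\|\bm\Delta\|_\F$.

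The nonzero eigenvalues of $\bm H$ are $\pm\sigma_l(\cm A_{(i)})$. By Assumption \ref{a:gap} and $\sqrt{1-\delta}\le1-\delta/2$, the eigenvalue $\sigma$ is simple and at distance at least $\delta\sigma/2$ from all others. Hence
\[
\|\widetilde{\bm u}-\bm u\|_2
\le\sqrt2\,\mathrm{dist}(\widetilde{\bm u},\mathbb R\bm u)
\le\sqrt2\,\mathrm{dist}(\widetilde{\bm w},\mathbb R\bm w)
\le\frac{8\|\bm\Delta\|_\F}{\delta\sigma}.
\]
Summing squares over $j$ gives $\|\widetilde{\bm U}_i-\bm U_i\|_\F\le8\eta_i\|\bm\Delta\|_\F/(\delta\gl)$. Replacing one Kronecker factor at a time,
\[
\sqrt R\,\|\widetilde{\bm U}-\bm U\|_\F
\le\sum_{i=1}^3\frac R{\sqrt{r_i}}\|\widetilde{\bm U}_i-\bm U_i\|_\F
\le\frac{8\tau}{\gl}\|\bm\Delta\|_\F .
\]
Insert this in \eqref{eq:two} and use $\sqrt R/\bar g\le\tau/\gl$.
\end{proof}

For the next lemma we quote the weighted chi-squared tail bound of \citet[Lemma 1]{LM00}. If $\bm\xi\sim N(\bm0,\bm K)$ and $x>0$, then each of the events
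\begin{equation}\label{eq:chi}
\|\bm\xi\|_2^2-\tr\bm K>2\|\bm K\|_\F\sqrt x+2\|\bm K\|_\op x,
\qquad
\|\bm\xi\|_2^2-\tr\bm K<-2\|\bm K\|_\F\sqrt x
\end{equation}
has probability at most $e^{-x}$. A vector $\bm v=(\bm v_1',\dots,\bm v_P')'\in\mathbb R^{NP}$ is said to use $k$ lags if $k$ of its blocks $\bm v_j\in\mathbb R^N$ are nonzero.

\begin{lemma}[Gaussian bounds]\label{lem:gauss}
(i) If $T\ge2\log n$, then the event
\[
\mathcal E=\Big\{\|\bm W\|_\infty\le12\beta\sqrt{\log(n)/T},\quad
\max_jq(\bm e_j)\le5\beta\Big\}
\]
has probability at least $1-5/n$.

(ii) For a fixed $\bm v$ using at most $k$ lags,
$\mathbb P\{q(\bm v)<\alpha\|\bm v\|_2^2/2\}\le e^{-T/(16k\kappa)}$.
\end{lemma}

\begin{proof}
The spectral density of $\bm y_t$, multiplied by $2\pi$, is $\mathcal A(z)^{-1}\bm\Sigma\mathcal A^*(z)^{-1}$ with $|z|=1$. Its eigenvalues lie in $[\alpha,\beta]$. By Parseval's identity, every finite sequence of vectors $\bm c_t$ satisfies
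\begin{equation}\label{eq:cov}
\alpha\sum_t\|\bm c_t\|_2^2\le\var\Big(\sum_t\bm c_t'\bm y_t\Big)\le\beta\sum_t\|\bm c_t\|_2^2 .
\end{equation}
Since $\bm\epsilon_t$ is independent of $\bm x_t$, also $\bm\Sigma\le\var(\bm y_t)\le\beta\bm I_N$.

(i) An entry of $T\bm W$ is $\bm\xi'\bm\zeta$, where $\bm\xi,\bm\zeta\in\mathbb R^T$ record one coordinate of $\bm x_t$ and one of $\bm\epsilon_t$. Both have covariance at most $\beta\bm I_T$, so the Gaussian vectors $\bm\xi\pm\bm\zeta$ have covariance at most $4\beta\bm I_T$. Their squared norms have equal means, because $\mathbb E\bm\xi'\bm\zeta=0$. Apply \eqref{eq:chi} with $x=2\log n\le T$. Except with probability $4/n^2$,
\[
|\bm\xi'\bm\zeta|=\tfrac14\big|\|\bm\xi+\bm\zeta\|_2^2-\|\bm\xi-\bm\zeta\|_2^2\big|
\le8\beta\sqrt{Tx}\le12\beta\sqrt{T\log n}.
\]
Similarly, $\|\bm\xi\|_2^2\le5\beta T$ except with probability $1/n^2$. Take a union bound over the $n$ entries.

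(ii) Let $\bm v\ne\bm0$, and let $\bm K$ be the covariance of $\bm\xi=(\bm v'\bm x_t)_{t\le T}$. By \eqref{eq:cov}, $\tr\bm K\ge T\alpha\|\bm v\|_2^2$. By \eqref{eq:cov} and the triangle inequality over lags, $\|\bm K\|_\op\le\beta(\sum_j\|\bm v_j\|_2)^2\le k\beta\|\bm v\|_2^2$. Use the lower tail in \eqref{eq:chi} with
\[
x=\frac{(\tr\bm K)^2}{16\|\bm K\|_\F^2}\ge\frac{\tr\bm K}{16\|\bm K\|_\op}\ge\frac T{16k\kappa}.\qedhere
\]
\end{proof}

\begin{lemma}[Curvature]\label{lem:re}
Let $m\ge1$ be an integer with
\[
T\ge16P\kappa\{m\log(e+2eNP/m)+\log n\}.
\]
On $\mathcal E$, outside an event of probability at most $1/n$,
\[
q(\bm v)\ge\frac\alpha2\|\bm v\|_2^2-\frac{5\beta}m\|\bm v\|_1^2
\qquad\text{for all }\bm v\in\mathbb R^{NP}.
\]
\end{lemma}

\begin{proof}
There are at most $\binom{2NP+m-1}{m}\le(e+2eNP/m)^m$ sums of $m$ signed coordinate vectors. By Lemma \ref{lem:gauss}(ii) with $k=P$, outside an event of probability at most $1/n$, the inequality $q(\bm b)\ge\alpha\|\bm b\|_2^2/2$ holds for all these sums, and hence for their scalar multiples.

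Fix such data in $\mathcal E$, and fix $\bm v\ne\bm0$. Let $\bm b$ be the average of $m$ independent copies of a vector $\bm z$ that equals $\|\bm v\|_1\mathrm{sign}(v_j)\bm e_j$ with probability $|v_j|/\|\bm v\|_1$. Taking expectations over this sampling only, $\mathbb E\bm b=\bm v$ and
\[
\frac\alpha2\|\bm v\|_2^2\le\frac\alpha2\mathbb E\|\bm b\|_2^2\le\mathbb Eq(\bm b)
=q(\bm v)+\frac{\mathbb Eq(\bm z)-q(\bm v)}m
\le q(\bm v)+\frac{5\beta}m\|\bm v\|_1^2 .\qedhere
\]
\end{proof}

\end{document}
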